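# Globally Near-Optimal Low-Rank Gromov-Wasserstein Couplings in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gromov-Wasserstein (GW) matching compares two datasets through their internal distances. A standard way to make it scale is to restrict the coupling to nonnegative rank $r$. Scetbon, Peyré and Cuturi proved that mirror descent approaches stationarity for this restricted problem. Their iterations take quadratic time unless the costs have low rank, their bound grows as $\alpha^{-4}$ with the floor $\alpha$ on the latent masses, and it does not control the loss that is reached. We solve the restricted problem globally. For any two weighted metric spaces with $n$ and $m$ points, a randomized algorithm finds an exactly feasible rank-$r$ coupling whose loss is within a factor $1+\varepsilon$ of the rank-$r$ optimum, using $(n+m)\,\mathrm{poly}(r/\varepsilon)+2^{\mathrm{poly}(r/\varepsilon)}$ operations. No rank or dimension assumption is made on the costs, and the bound does not depend on $\alpha$, on the weights or on the range of the distances. The same holds for squared Euclidean costs. For arbitrary symmetric costs, $n+m$ becomes $n^2+m^2$, which we show is necessary for every power $q>1$ of a general metric.

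## 1. Introduction

**Low-rank couplings make GW scale...** The GW problem (Mémoli, 2011) matches two weighted point sets so that pairwise costs, stored in matrices $A$ and $B$, are distorted as little as possible. It is NP-hard (Breitung et al., 2026), and a dense coupling already has $nm$ entries. Building on factored couplings for optimal transport (OT) (Forrow et al., 2019; Scetbon et al., 2021), Scetbon et al. (2022) proposed to route all mass through $r$ latent components. An iteration of their mirror descent takes quadratic time in general, and linear time when $A$ and $B$ have low rank.

**...but come with local guarantees.** Their main result bounds a stationarity measure after $N$ iterations by $O(\|A\|_2\|B\|_2D_0/(\alpha^4N))$. Here $D_0$ is the initial gap, and every latent mass is constrained to be at least $\alpha>0$. Later solvers change the factorization (Halmos et al., 2024), the geometry (Jawanpuria and Mishra, 2026) or the projection step (Hu, 2026). They remain local methods. We know of no approximation guarantee for low-rank GW, with any constant factor, in polynomial time.

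**Global guarantees for neighboring problems.** For low-rank OT, whose objective is linear in the coupling, Schmidt et al. (2026) obtain constant-factor approximations after solving a full-rank OT problem. For unrestricted GW between low-dimensional Euclidean point clouds, Ryner et al. (2023) give a global cutting-plane method, and Soubrier et al. (2026) give an additive approximation scheme in fixed dimension. Weak regularity (Frieze and Kannan, 1999) approximates dense quadratic problems additively. Karpinski and Schudy (2009) obtain relative error for certain dense minimization problems, including correlation clustering with few clusters, in time proportional to $n^2$.

**Obstacles to relative error.** An additive error at the scale of the costs is least informative when a good low-rank matching exists, since the optimum is then far below that scale. The linear-time factorizations of general distance matrices used by Scetbon et al. (2022), due to Bakshi and Woodruff (2018) and Indyk et al. (2019), incur such an error. Quantizing both spaces (Chowdhury et al., 2021) is not sufficient by itself either. In high dimension, the quantization error with a bounded number of cells can remain comparable to the optimum.

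**Contributions: from stationarity to the global optimum.** Theorem 1 strengthens the guarantee of Scetbon et al. (2022) for the same optimization problem, using a different algorithm.

1. The output is a $(1+\varepsilon)$-approximate *global* minimizer. It comes with an equally accurate estimate of the optimal value.
2. The *total* running time is linear in $n+m$ for every metric cost, including full-rank ones. The guarantee refers to the original costs, of which only $(n+m)\,\mathrm{poly}(r/\varepsilon)$ entries are read.
3. The bound is uniform over $0\le\alpha\le1/r$, so it covers the untruncated problem $\alpha=0$.

The price is an additive term $2^{\mathrm{poly}(r/\varepsilon)}$ in the running time. Section 6 shows that a polynomial dependence on $1/\varepsilon$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. It also shows that, for costs $d^q$ on general metric spaces, $q=1$ is the exact threshold between linear and quadratic time.

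## 2. Background on Low-rank Gromov-Wasserstein

**The problem.** Let $a\in\mathbb R^n$ and $b\in\mathbb R^m$ be positive probability vectors, and let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{m\times m}$ be symmetric. For $0\le\alpha\le 1/r$, let $\mathcal C(a,b,r,\alpha)$ be the set of triples $\xi=(Q,R,g)\in\mathbb R_+^{n\times r}\times\mathbb R_+^{m\times r}\times\mathbb R^r_+$ with
$$Q\mathbf 1=a,\qquad R\mathbf 1=b,\qquad Q^T\mathbf 1=R^T\mathbf 1=g\ge\alpha .$$
Such a triple defines the coupling $P=\sum_{k:g_k>0}Q_{:k}R_{:k}^T/g_k$. Its loss, and the optimal loss, are
$$\mathcal Q_{A,B}(\xi)=\sum_{i,j,i',j'}(A_{ii'}-B_{jj'})^2P_{ij}P_{i'j'},\qquad \mathrm{OPT}=\min_{\xi\in\mathcal C(a,b,r,\alpha)}\mathcal Q_{A,B}(\xi). \tag{1}$$
The minimum exists because $P$ is continuous in $\xi$. For $\alpha>0$, this is the problem $\text{GW-LR}^{(r)}_\alpha$ of Scetbon et al. (2022). For $\alpha=0$ it is their $\text{GW-LR}^{(r)}$, since an empty component can be filled by splitting another one without changing $P$.

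**What stationarity certifies.** Proposition 2 of that paper states that
$$\min_{t\le N}\Delta_\alpha(\xi_t,\gamma)\le \frac{4L_\alpha D_0}{N},\qquad L_\alpha=\frac{27\|A\|_2\|B\|_2}{\alpha^4},\qquad\gamma=\frac1{2L_\alpha},$$
where $\gamma^2\Delta_\alpha$ is the symmetrized KL length of a mirror step. This certificate implies no approximation ratio. Take two copies of the uniform two-point space with distance 1, and $r=2$. Then $\mathrm{OPT}=0$. At the point where all entries of $Q$ and $R$ equal $1/4$, the gradient is constant on each of the three blocks, so $\Delta_\alpha=0$. The loss there is $1/2$.

**Conventions.** We count exact real operations, including square roots, exponentials, logarithms and uniform random draws. Reading a cost entry takes one operation, and a $p\times p$ SVD takes $O(p^3)$. Low-rank matrices are stored in factorized form. All implicit constants and polynomials are universal.

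The usual Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. For $E\in\mathbb R^{n\times n}$, put $\tilde E_{ij}=\sqrt{a_ia_j}\,E_{ij}$ and define the weighted norms $\|E\|=\|\tilde E\|_F$ and $\|E\|_{\rm op}=\|\tilde E\|_2$. Let $\|E\|_\square$ be the least constant such that
$$\Big|\sum_{i,j}a_ia_jh_ih'_jE_{ij}\Big|\le\|E\|_\square\sqrt{(a^Th)(a^Th')}\qquad\text{for all }h,h'\in[0,1]^n .$$
This is a weighted form of the discrepancy studied by Bilu and Linial (2006). We have $\|E\|_\square\le\|E\|_{\rm op}\le\|E\|$. For matrices on the second space, the weights are $b$.

**The scale of the optimum.** All errors will be measured against the error of the best soft $r$-block model,
$$\sigma_A^2=\min\Big\{\sum_{i,i',k,k'}Q_{ik}Q_{i'k'}(A_{ii'}-W_{kk'})^2:\ Q\in\mathbb R_+^{n\times r},\ Q\mathbf 1=a,\ W\in\mathbb R^{r\times r}\Big\},$$
and its analogue $\sigma_B^2$. The algorithm never needs to know these numbers.

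**Proposition 1.**

(a) $\max(\sigma_A^2,\sigma_B^2)\le\mathrm{OPT}$.

(b) Some matrix $A^\circ$ with at most $r$ distinct rows satisfies $\|A-A^\circ\|\le\sigma_A$.

(c) If $A$ is nonnegative with zero diagonal, some set $C^*$ of at most $r$ indices satisfies $\sum_ia_i\min_{c\in C^*}A_{ic}\le\sqrt{rn}\,\sigma_A$.

**Route to the main result.** In §3 we replace each cost by a low-rank matrix, with spectral error far below $\sqrt{\mathrm{OPT}}$. In §4 we reduce to a number of points that depends only on $r$ and $\varepsilon$, and solve the reduced problem. The steps are assembled in §5. All proofs are in the supplementary material.

## 3. Low-rank Sketches of the Costs

**Admissible costs.** For linear time, the following condition can replace a low-rank assumption.

**Assumption 1.** $A$ is symmetric and nonnegative with zero diagonal, and for all $i,i',j,j'$,
$$|A_{ij}-A_{ij'}-A_{i'j}+A_{i'j'}|\le2\sqrt{A_{ii'}A_{jj'}} .$$

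Every metric satisfies it, since the left side is at most $2\min(A_{ii'},A_{jj'})$. This includes $d^q$ for any metric $d$ and $0<q\le1$. Squared Hilbert distances satisfy it too, since the left side is then $2|\langle x_i-x_{i'},x_j-x_{j'}\rangle|$. This includes $\|x-y\|_2^q$ for $0<q\le2$ in any dimension (Schoenberg, 1938).

We define the access cost of $A$ by
$$T_A=\begin{cases}n&\text{if $A$ is known to satisfy Assumption 1},\\ nd^2&\text{if $A$ is given as $A_1A_2^T$ with $A_1,A_2\in\mathbb R^{n\times d}$},\\ n^2&\text{for any symmetric }A,\end{cases}$$
where any applicable line may be used. We define $T_B$ likewise.

**Proposition 2.** Let $0<\eta<1$. In $T_A\,\mathrm{poly}(r/\eta)$ operations, one can compute a symmetric matrix $H$ of rank at most $\mathrm{poly}(r/\eta)$, a matrix $L$ of rank at most $r$, and a number $v$ such that, with probability at least $0.99$,
$$\|A-H\|_{\rm op}\le\eta\sigma_A,\qquad\|A-L\|=O(r^{3/2})\,\sigma_A,\qquad\big|v-\|A-L\|^2\big|\le\eta\sigma_A^2 .$$

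The matrix $H$ is used to find the coupling. The pair $(L,v)$ is used only to estimate its loss.

**Why few entries suffice.** Assumption 1 bounds the squared entries of a residual by an explicit envelope. Proposition 1(c) implies that the mass of this envelope is at most about $n\sigma_A^2$. Rejection sampling therefore draws a residual entry, with probability proportional to its square, in about $n$ trials. We combine this sampler with randomly pivoted LU (Gilles and Wilber, 2026), the determinant argument of Deshpande and Vempala (2006), and length-squared sampling (Frieze et al., 2004; Drineas et al., 2006). For costs of negative type, sublinear relative-error factorizations were already known (Bakshi and Woodruff, 2018; Bakshi et al., 2020).

## 4. Compression for Low-rank Couplings

**Stability up to a constant.** The Frobenius error of a sketch cannot in general be made small relative to $\sqrt{\mathrm{OPT}}$. However, a perturbation that is small in $\|\cdot\|_\square$ shifts the losses of all good rank-$r$ couplings by almost the same amount. The idea of preserving an objective up to a constant comes from sketches for $k$-means (Feldman et al., 2013; Cohen et al., 2015).

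**Proposition 3.** Suppose that $\|A-\hat A\|_\square\le\delta$ and $\|B-\hat B\|_\square\le\delta$, and let $\mathcal D=\mathcal Q_{A,B}-\mathcal Q_{\hat A,\hat B}$. For all $\xi,\xi^*\in\mathcal C(a,b,r,0)$,
$$|\mathcal D(\xi)-\mathcal D(\xi^*)|\le4r^2\delta\Big(\sqrt{\mathcal Q_{A,B}(\xi)}+\sqrt{\mathcal Q_{A,B}(\xi^*)}\Big)+4r^2\delta^2 .$$

**Merging points.** The next statement is a weak regularity lemma at the scale $\sigma_A$. Given a partition of the indices, the *block average* of $H$ replaces each entry by the $a\otimes a$-weighted mean of its block. This operation preserves symmetry and does not increase rank.

**Proposition 4.** Let $0<\eta<1$ and $\kappa\ge1$. Let $H$ be symmetric of rank at most $\kappa$, with $\|A-H\|_{\rm op}\le\eta\sigma_A$. In $n\,\mathrm{poly}(\kappa r/\eta)$ operations, one can compute a partition into at most $(2\kappa r/\eta)^{O(\kappa)}$ cells and the block average $\hat A$ of $H$ such that, with probability at least $0.99$,
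$$\|A-\hat A\|_\square\le2\eta\sigma_A,\qquad\|A-\hat A\|\le33\sqrt{\kappa+r}\;\sigma_A .$$

The construction places grids around cluster centers, as in Har-Peled and Mazumdar (2004). We keep only a bounded number of scales, because the others are jointly negligible in $\|\cdot\|_\square$. The number of cells therefore depends neither on $n$ nor on the weights.

**Solving the compressed problem.** A grid over all variables would take time exponential in the number of cells. We use instead that low-rank costs see only a low-dimensional image of $(Q,R)$, as in shaped partition problems (Hwang et al., 1999). Relative accuracy comes from the nonnegativity of the coefficients in (1).

**Proposition 5.** Suppose that $n,m\le K$ and that $A,B$ are symmetric of rank at most $\kappa$. For $0<\zeta<1$, a deterministic algorithm finds $\xi\in\mathcal C(a,b,r,\alpha)$ with $\mathcal Q_{A,B}(\xi)\le(1+\zeta)\mathrm{OPT}$ in $(2K/\zeta)^{\mathrm{poly}(\kappa r)}$ operations.

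## 5. Global Low-rank GW

**Algorithm 1.** The inputs are $A,B,a,b,r,\alpha,\varepsilon$. Set $\eta=\varepsilon/(c_0r^2)$, where $c_0$ is a large universal constant.

| Step | Operation | Cost |
|---|---|---|
| 1 | Compute $(H_A,L_A,v_A)$ and $(H_B,L_B,v_B)$ by Proposition 2. Let $\kappa$ be its rank bound. | $(T_A+T_B)\,\mathrm{poly}(r/\varepsilon)$ |
| 2 | Compute partitions and block averages $\hat A,\hat B$ by Proposition 4. | $(n+m)\,\mathrm{poly}(r/\varepsilon)$ |
| 3 | Merge each cell into one point. Apply Proposition 5 with $\zeta=\eta/(67^2(\kappa+r))$. | $2^{\mathrm{poly}(r/\varepsilon)}$ |
| 4 | Split the row of each cell among its points, in proportion to their weights. Call the result $\hat\xi$. | $O((n+m)r)$ |
| 5 | Return $\hat\xi$ and the estimate $V$ below. | $(n+m)\,\mathrm{poly}(r/\varepsilon)$ |

The estimate is
$$V=\mathcal Q_{H_A,H_B}(\hat\xi)+v_A-\|H_A-L_A\|^2+v_B-\|H_B-L_B\|^2 .$$

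**Theorem 1.** Let $A,B$ be symmetric, $r\ge1$, $0\le\alpha\le1/r$ and $0<\varepsilon<1$. Algorithm 1 uses
$$(T_A+T_B)\,\mathrm{poly}(r/\varepsilon)+2^{\mathrm{poly}(r/\varepsilon)}$$
operations and returns a point $\hat\xi\in\mathcal C(a,b,r,\alpha)$. With probability at least $0.9$,
$$\mathcal Q_{A,B}(\hat\xi)\le(1+\varepsilon)\,\mathrm{OPT}\qquad\text{and}\qquad|V-\mathrm{OPT}|\le\varepsilon\,\mathrm{OPT}.$$

**Linear time.** If each cost is a metric or a squared Euclidean distance, then $T_A+T_B=n+m$. For fixed $r$ and $\varepsilon$ this is optimal, because the output has that size. The theorem has no additive error, so when $\mathrm{OPT}=0$ it finds an exact minimizer.

## 6. Lower Bounds

**Higher powers need quadratic time.** The threshold $q\le1$ for general metrics cannot be raised.

**Proposition 6.** Fix $q>1$ and $\rho\ge1$, and take $r=m=4$, $\alpha=0$ and $n\ge4$ even. Suppose that a randomized algorithm returns, with probability at least $2/3$, a coupling of loss at most $\rho\,\mathrm{OPT}$ whenever $A$ and $B$ are entrywise $q$-th powers of metrics. Then it reads at least $n^2/6-1$ entries of $A$ in the worst case.

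**The dependence on accuracy is not polynomial.**

**Proposition 7.** Computing $\mathrm{OPT}$ to relative error $1/(4n^2)$ is NP-hard, even for $r=m=2$, uniform weights, and metrics with values in $\{0,1,2\}$.

**Discussion.** At fixed rank and accuracy, global optimization of low-rank GW takes linear time on general metric spaces when $q\le1$, and quadratic time when $q>1$. These are complexity results, and we report no experiments. Step 3 is too expensive for practical use, and we have not optimized its exponent. The guarantee is relative to the best rank-$r$ coupling, which can be worse than the best unrestricted one. Theorem 1 does not analyze mirror descent, which remains the practical method. Whether a constant-factor approximation is possible in time polynomial in $r$ is left open.

# Supplementary material

## A. Proofs

A feasible $\xi$ defines a random triple $(k,i,j)$: draw $k\sim g$, and then independently $i\sim Q_{:k}/g_k$ and $j\sim R_{:k}/g_k$. Primes denote an independent copy. Put $\Phi_\xi(A,B)=\mathbb E[A_{ii'}B_{jj'}]$, which is bilinear in $(A,B)$. Then
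$$\mathcal Q_{A,B}(\xi)=\mathbb E(A_{ii'}-B_{jj'})^2=\|A\|^2+\|B\|^2-2\Phi_\xi(A,B). \tag{2}$$

### A.1 Proof of Proposition 1

(a) Let $W_{kk'}=\mathbb E[B_{jj'}\mid k,k']$. Jensen's inequality, conditionally on $(i,k,i',k')$, gives
$$\mathbb E(A_{ii'}-W_{kk'})^2\le\mathcal Q_{A,B}(\xi). \tag{3}$$
Hence $\sigma_A^2\le\mathrm{OPT}$. The argument for $B$ is the same.

For the other two parts, let $(Q,W)$ attain $\sigma_A$. Put $g=Q^T\mathbf 1$ and draw $(i,k)\sim Q$.

(b) Define $u_k(i')=\sum_lQ_{i'l}W_{kl}/a_{i'}$. Jensen's inequality, conditionally on $(i,k,i')$, gives $\mathbb E(A_{ii'}-u_k(i'))^2\le\sigma_A^2$. Take row $i$ of $A^\circ$ to be the vector $u_k$ closest to row $i$ of $A$ in $L^2(a)$.

(c) For each $l$ with $g_l>0$, condition on $k=k'=l$, and let $\bar A_l$ be the conditional mean of $A_{ii'}$. The indices $i,i'$ are then i.i.d. on $n$ values, so they coincide with probability at least $1/n$. In that case $A_{ii'}=0$. The conditional variance of $A_{ii'}$ is therefore at least $\bar A_l^2/n$, and
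$$\sigma_A^2\ge\frac1n\sum_lg_l^2\bar A_l^2\ge\frac1{rn}\Big(\sum_lg_l\bar A_l\Big)^2 .$$
By averaging, some index $c_l$ satisfies $\sum_iQ_{il}A_{ic_l}\le g_l\bar A_l$. For $C^*=\{c_l\}$ we get $\sum_ia_i\min_{c\in C^*}A_{ic}\le\sum_lg_l\bar A_l\le\sqrt{rn}\,\sigma_A$. ∎

### A.2 Proof of Proposition 2

We need three lemmas, which are variants of known results. The first concerns the seeding rule of Arthur and Vassilvitskii (2007), and its proof follows Aggarwal et al. (2009).

**Lemma 1.** Let $x_1,\dots,x_n$ lie in a space with pseudometric $\rho$, and let $\phi(C)=\sum_ia_i\rho(x_i,C)^2$. Let $C^*$ be any set of at most $r$ points of the space. With $O(nr)$ operations and distance evaluations, one can find a set $C$ of $O(r)$ input points with $\phi(C)\le50\phi(C^*)$, with probability at least $0.999$.

*Proof.* Start from $C=\{x_1\}$. For $17000r$ steps, add a point $x_i$ drawn with probability proportional to $a_i\rho(x_i,C)^2$, stopping if $\phi(C)=0$.

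Group the points by their nearest center $c\in C^*$. Let a nonempty cluster have mass $\mu_c$ and root mean square distance $\rho_c$ to $c$, and put $D=\rho(c,C)$. By Minkowski's inequality, the cluster contributes at most $\mu_c(D+\rho_c)^2$ to $\phi(C)$. Call it *settled* if $D\le4\rho_c$. Settled clusters contribute at most $25\phi(C^*)$ in total.

An unsettled cluster contributes at most $25\mu_cD^2/16$. Its points within distance $2\rho_c$ of $c$ have mass at least $3\mu_c/4$, and they lie at distance at least $D/2$ from $C$. They thus carry at least $3/25$ of its contribution, and drawing one of them settles it.

So while $\phi(C)>50\phi(C^*)$, each step settles a new cluster with probability at least $3/50$. The expected number of such steps is at most $17r$. Since $\phi(C)$ never increases, Markov's inequality finishes the proof. ∎

A *sampler* for a nonzero matrix $E$ is a random trial that returns each pair $(i,j)$ with probability $E_{ij}^2/Z$ and otherwise fails, where $Z$ is known. A *sample* is obtained by repeating the trial until it succeeds.

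**Lemma 2.** Let $E\in\mathbb R^{N\times N}$ have a sampler, and let $\theta,\delta\in(0,1)$. Using $\mathrm{poly}(1/(\theta\delta))$ samples, rows and columns of $E$, and $N\,\mathrm{poly}(1/(\theta\delta))$ further operations, one can compute a matrix $\hat E$ of rank at most $\mathrm{poly}(1/(\theta\delta))$ and a number $v$ such that, with probability at least $1-\delta$,
$$\|E-\hat E\|_2\le\theta\|E\|_F,\qquad\big|v-\|E\|_F^2\big|\le\theta\|E\|_F^2 .$$

*Proof.* Put $f=\|E\|_F^2$. The number of trials per sample is geometric, with mean $Z/f$ and variance at most $(Z/f)^2$. Let $v$ be $Z$ divided by the average number of trials over $O(\theta^{-2}\delta^{-1})$ samples. By Chebyshev's inequality, $|v-f|\le\theta f/6$ with probability at least $1-\delta/3$.

The column index of a sample has law $\|E_{:j}\|_2^2/f$. Draw $s=\lceil243/(\theta^4\delta)\rceil$ columns and normalize them to unit vectors $u_t$. Let $U$ be an orthonormal basis of their span. The matrix $G=(f/s)\sum_tu_tu_t^T$ has mean $EE^T$, and $\mathbb E\|G-EE^T\|_F^2\le f^2/s$. Every unit vector $x\perp U$ satisfies $\|E^Tx\|_2^2=x^T(EE^T-G)x$. By Markov's inequality, $\|E-UU^TE\|_2\le\theta\sqrt f/3$ with probability at least $1-\delta/3$.

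Next draw $s'=\lceil27s/(\theta^2\delta)\rceil$ fresh row indices $i_t$ and put
$$Y=\frac1{s'}\sum_t\frac{U_{i_t:}^TE_{i_t:}}{\|E_{i_t:}\|_2^2}.$$
Given $U$, the matrix $fY$ has mean $U^TE$, and $\mathbb E\|fY-U^TE\|_F^2\le fs/s'$. Hence $\|fY-U^TE\|_F\le\theta\sqrt f/3$ with probability at least $1-\delta/3$.

Return $\hat E=vUY$. On the three events above, $\|fY\|_F\le2\sqrt f$, so $\|(v-f)UY\|_F\le\theta\sqrt f/3$. Adding the three errors proves the claim. ∎

For a matrix $M$ with singular values $\varsigma_1\ge\varsigma_2\ge\cdots$, put $\tau_t=\sum_{s>t}\varsigma_s^2$.

**Lemma 3.** Let $M\in\mathbb R^{N\times N}$ have $\tau_r>0$ and entries that can be read in $O(1)$ operations, and let $0<\theta<1$. Suppose that for every $L$ of rank at most $r$, we can build a sampler for $M-L$, and draw each sample, in at most $S\ge N$ expected operations. Then in $S\,\mathrm{poly}(r/\theta)$ expected operations one can compute $L$ of rank at most $r$, $\hat M$ of rank at most $\mathrm{poly}(r/\theta)$, and $v$ such that, with probability at least $0.997$,
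$$\|M-L\|_F\le9\sqrt{r\tau_r},\qquad\|M-\hat M\|_2\le\theta\|M-L\|_F,\qquad\big|v-\|M-L\|_F^2\big|\le\theta\|M-L\|_F^2 .$$

*Proof.* *A coarse approximation.* Set $E_0=M$. For $t=0,\dots,r-1$, draw a sample $(i_t,j_t)$ from $E_t$ and set
$$E_{t+1}=E_t-\frac{(E_t)_{:j_t}(E_t)_{i_t:}}{(E_t)_{i_tj_t}} .$$
The matrix $M-E_t$ is known in factorized form and has rank at most $t$. So the sampler is available, and $\|E_t\|_F^2\ge\tau_t$. A given pivot sequence therefore has probability at most $\prod_{t<r}(E_t)_{i_tj_t}^2/\tau_t$.

By Gaussian elimination, $(E_r)_{ij}\prod_{t<r}(E_t)_{i_tj_t}$ is the minor of $M$ with rows $(i_0,\dots,i_{r-1},i)$ and columns $(j_0,\dots,j_{r-1},j)$. Summing over ordered tuples and applying the Cauchy–Binet formula gives
$$\mathbb E\|E_r\|_F^2\le\frac{((r+1)!)^2}{\tau_0\cdots\tau_{r-1}}\sum_{s_0<\dots<s_r}\varsigma_{s_0}^2\cdots\varsigma_{s_r}^2\le((r+1)!)^2\,\tau_r .$$
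The last inequality uses $s_t>t$. So with probability at least $0.999$, the matrix $L=M-E_r$ satisfies $\|M-L\|_F^2\le1000((r+1)!)^2\tau_r$.

*Refinement.* Let $e=\|M-L\|_F$. Apply Lemma 2 to $M-L$ with accuracy $\theta_0=1/(4\sqrt{2r})$, and let $L'$ be the rank-$r$ truncated SVD of $L+\hat E$. Let $M_r$ be that of $M$. Then $\|L+\hat E-M_r\|_2\le\theta_0e+\sqrt{\tau_r}$. By optimality of $L'$, the norm $\|L'-M_r\|_2$ is at most twice this. Since $L'-M_r$ has rank at most $2r$,
$$\|M-L'\|_F\le\sqrt{\tau_r}+2\sqrt{2r}\,(\theta_0e+\sqrt{\tau_r})\le e/2+4\sqrt{r\tau_r}.$$
Replace $L$ by $L'$ and repeat. After $O(r\log(r+1))$ rounds the error is at most $9\sqrt{r\tau_r}$. We divide a failure probability of $0.001$ equally among these rounds.

*Output.* Apply Lemma 2 once more, with accuracy $\theta$ and $\delta=0.001$, and return $\hat M=L+\hat E$. ∎

We now prove the proposition. By Proposition 1(b), $\tau_r(\tilde A)\le\sigma_A^2$.

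**Factorized costs.** Compute the spectral decomposition of $\tilde A$ in $O(nd^2)$ operations. Let $\tilde L$ and $\tilde H$ keep the $r$ and the $r+\lceil\eta^{-2}\rceil$ eigenvalues of largest modulus, respectively. Put $v=\tau_r(\tilde A)$. Then $\|\tilde A-\tilde H\|_2^2\le\eta^2\tau_r(\tilde A)$, and the other two bounds are immediate.

**Arbitrary costs.** Test by $r$ steps of Gaussian elimination whether $A$ has rank at most $r$. If so, use the factorized case. Otherwise take $M=\tilde A$. Forming $M-L$ explicitly gives a sampler with $S=O(rn^2)$.

**Costs satisfying Assumption 1.** Taking $i'=j'$ in the assumption shows that $\sqrt{A_{ij}}$ is a pseudometric. Apply Lemma 1 to it. Let $c(i)$ be the center nearest to $i$, and put
$$w_i=a_iA_{ic(i)},\qquad\phi=\sum_iw_i,\qquad\Gamma_{ij}=A_{ic(j)}+A_{c(i)j}-A_{c(i)c(j)} .$$
By Proposition 1(c), $\phi\le50\sqrt{rn}\,\sigma_A$ with probability at least $0.999$. The matrix $\Gamma$ has an explicit factorization with $O(r)$ columns, and Assumption 1 gives $(\tilde A-\tilde\Gamma)_{ij}^2\le4w_iw_j$. If $\phi=0$, then $A=\Gamma$ and we use the factorized case.

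Otherwise put $\lambda=\phi/\sqrt n$ and form the block diagonal matrices
$$M=\tilde A\oplus\lambda I_{r+1},\qquad M_0=\tilde\Gamma\oplus\lambda I_{r+1},$$
extending $w$ by zeros. The extra block keeps residuals from becoming too small to sample. Indeed,
$$\lambda^2\le\tau_r(M)\le\sigma_A^2+(r+1)\lambda^2 .$$
When the bound on $\phi$ holds, the right side is $O(r^2)\sigma_A^2$.

Let $L$ have rank at most $r$, and put $E=M-L$. Compute the SVD $M_0-L=\sum_{t\le p}s_tu_tz_t^T$, where $p=O(r)$. By Cauchy–Schwarz,
$$E_{ij}^2\le\Omega_{ij}:=8w_iw_j+2p\sum_{t\le p}s_t^2u_{ti}^2z_{tj}^2 .$$
The total mass $Z=\sum_{ij}\Omega_{ij}$ is known. Since $\|M-M_0\|_F\le2\phi$ and $\phi^2=n\lambda^2\le n\|E\|_F^2$,
$$Z=8\phi^2+2p\|M_0-L\|_F^2\le8\phi^2+4p\,(4\phi^2+\|E\|_F^2)=O(rn)\,\|E\|_F^2 .$$
The law $\Omega/Z$ is a mixture of $p+1$ product laws. Alias tables (Vose, 1991) are built in linear time and give a draw from each factor in constant time. Draw $(i,j)\sim\Omega/Z$ and accept it with probability $E_{ij}^2/\Omega_{ij}$. This is a sampler for $E$. Each trial costs $O(r)$ operations, and a sample takes $O(rn)$ trials on average. Hence $S=n\,\mathrm{poly}(r)$, including the set-up.

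**Conclusion in the last two cases.** Apply Lemma 3. It gives $\|M-L\|_F\le cr^{3/2}\sigma_A$ for a universal $c\ge1$, and we run it with $\theta=\eta/(c^2r^3)$. Restrict $L$ and $\hat M$ to their leading $n\times n$ blocks, and symmetrize the latter. Neither operation increases the errors. From $v$, subtract the squared entries of $M-L$ outside the leading block; there are $O(r(n+r))$ of them. Undoing the weights gives the required $L$, $H$ and $v$.

Finally, stop the procedure and return zeros if it exceeds 1000 times its expected-time bound. The total failure probability is at most $0.005$. ∎

### A.3 Proof of Proposition 3

Put $E=A-\hat A$ and $F=B-\hat B$. By (2),
$$\mathcal D(\xi)=\|A\|^2-\|\hat A\|^2+\|B\|^2-\|\hat B\|^2-2\Phi_\xi(E,B)-2\Phi_\xi(A,F)+2\Phi_\xi(E,F). \tag{4}$$

Let $(i,z)$ be any random pair such that $i\sim a$ and $z$ takes at most $p$ values, with probabilities $\mu_z$. Use the vectors $h_i=\Pr[z\mid i]$ in the definition of $\|E\|_\square$. This gives $|\mathbb E[E_{ii'}\mid z,z']|\le\delta/\sqrt{\mu_z\mu_{z'}}$, and hence
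$$\big\|\mathbb E[E_{ii'}\mid z,z']\big\|_{L^2}\le p\delta. \tag{5}$$
The same holds for $F$. Given $(k,k')$, the variables $E_{ii'}$ and $F_{jj'}$ are independent. So (5) and Cauchy–Schwarz give, for every feasible $\xi$,
$$|\Phi_\xi(E,F)|\le r^2\delta^2. \tag{6}$$

To compare $\xi$ with $\xi^*$, draw $i\sim a$, and then independently $k\sim Q_{i:}/a_i$ and $l\sim Q^*_{i:}/a_i$. Let $W$ and $W^*$ be the matrices in (3) for $\xi$ and $\xi^*$. Then
$$\Phi_\xi(E,B)-\Phi_{\xi^*}(E,B)=\mathbb E\big[E_{ii'}(W_{kk'}-W^*_{ll'})\big].$$
By (3) and the triangle inequality through $A_{ii'}$, the second factor has $L^2$ norm at most $\sqrt{\mathcal Q_{A,B}(\xi)}+\sqrt{\mathcal Q_{A,B}(\xi^*)}$. It is a function of $z=(k,l)$ and $z'=(k',l')$. So (5), with $p=r^2$, bounds the absolute value of the difference by $r^2\delta$ times this sum.

Exchanging the two spaces gives the same bound for $\Phi_\xi(A,F)-\Phi_{\xi^*}(A,F)$. Substituting these bounds and (6) into (4) proves the claim. ∎

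### A.4 Proof of Proposition 4

Put $\beta=\sqrt{\kappa+r}$ and $\theta=\eta/(240\beta)$. The matrix $A^\circ-H$ has rank at most $\beta^2$, and $\|A^\circ-H\|_{\rm op}\le2\sigma_A$. Hence
$$\|A^\circ-H\|\le2\beta\sigma_A,\qquad\|A-H\|\le3\beta\sigma_A .$$
Let $x_i\in\mathbb R^\kappa$ be the coordinates of row $i$ of $H$ in an $L^2(a)$-orthonormal basis of the row space. Apply Lemma 1 to these rows in $L^2(a)$, taking the rows of $A^\circ$ as $C^*$. Let $c(i)$ be the nearest selected center, and put $\rho_i=\|x_i-x_{c(i)}\|_2$. With probability at least $0.999$,
$$\mathcal E:=\sum_ia_i\rho_i^2\le200\beta^2\sigma_A^2\le(15\beta\sigma_A)^2 .$$
If $\mathcal E=0$, partition by $c(i)$. Then $\hat A=H$ and we are done. Assume now that $\mathcal E>0$.

**The partition.** Let $J=\lceil\theta^{-2}\rceil$. For $1\le j\le J$, let $t_j$ be the least $t$ with $\sum_{\rho_i\le t}a_i\rho_i^2\ge j\mathcal E/J$. Each $t_j$ is found by weighted selection in $O(n)$ operations. By construction,
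$$\sum_{\rho_i\in I}a_i\rho_i^2\le\theta^2\mathcal E\quad\text{for every interval $I$ that contains no }t_j. \tag{7}$$

Call $i$ *resolved* if $t_j/2\le\rho_i\le2t_j$ for some $j$.

- If $i$ is resolved, take the first such $j$. Round each coordinate of $x_i-x_{c(i)}$ toward zero to a multiple of $\theta t_j/(2\sqrt\kappa)$, and add back $x_{c(i)}$ to obtain $\hat x_i$. Then $\|x_i-\hat x_i\|_2\le\theta\rho_i$. Label $i$ by $c(i)$, $j$ and the $\kappa$ integer multipliers, which have modulus at most $4\sqrt\kappa/\theta$.
- If $i$ is unresolved, put $\hat x_i=x_{c(i)}$ and label it by $c(i)$ alone.

The cells are the classes of equal labels. There are at most $O(rJ)(9\sqrt\kappa/\theta)^\kappa$ of them. Radix sorting the labels finds them within the stated time, and averaging the factors of $H$ over the cells gives $\hat A$.

**The error on a soft set.** Let $h\in[0,1]^n$ with $\mu=a^Th>0$. We claim that
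$$\sum_ia_ih_i\|x_i-\hat x_i\|_2\le4\theta\sqrt{\mathcal E\mu}. \tag{8}$$
Resolved points contribute at most $\theta\sqrt{\mathcal E\mu}$, by Cauchy–Schwarz. Put $t=\theta\sqrt{\mathcal E/\mu}$. Unresolved points with $\rho_i\le t$ contribute at most $t\mu=\theta\sqrt{\mathcal E\mu}$.

If an interval $(2^st,2^{s+1}t]$ contains the radius of an unresolved point, it contains no $t_j$. By (7), the unresolved points with radius in this interval contribute at most $\theta^2\mathcal E/(2^st)$. The sum over $s\ge0$ is $2\theta\sqrt{\mathcal E\mu}$, which proves (8).

**From rows to blocks.** View $H$ as the self-adjoint operator $(Hh)_i=\sum_ja_jH_{ij}h_j$ on $L^2(a)$. Let $\Pi$ be the orthogonal projection that averages over cells, so that $\hat A=\Pi H\Pi$ as operators. The vector $\Pi h$ lies in $[0,1]^n$ and has mean $\mu$, and $\hat x$ is constant on cells. Applying (8) to $h$ and to $\Pi h$ gives
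$$\|H(h-\Pi h)\|_{L^2(a)}=\Big\|\sum_ia_i(h-\Pi h)_i(x_i-\hat x_i)\Big\|_2\le8\theta\sqrt{\mathcal E\mu}.$$
Now write
$$\langle h,(H-\Pi H\Pi)h'\rangle=\langle H(h-\Pi h),h'\rangle+\langle\Pi h,H(h'-\Pi h')\rangle .$$
Since $\|h\|_{L^2(a)}^2\le a^Th$ on $[0,1]^n$, we obtain $\|H-\hat A\|_\square\le16\theta\sqrt{\mathcal E}\le\eta\sigma_A$.

The same decomposition gives $\|H-\hat A\|\le2\|(I-\Pi)H\|$. Cell means minimize squared error, so $\|(I-\Pi)H\|^2\le\sum_ia_i\|x_i-\hat x_i\|_2^2\le\mathcal E$. Thus $\|H-\hat A\|\le30\beta\sigma_A$. Adding the bounds on $A-H$ finishes the proof. ∎

### A.5 Proof of Proposition 5

We first minimize a ratio of polynomials with nonnegative coefficients, at a cost that does not depend on the sizes of those coefficients.

**Lemma 4.** Let $F,G$ be nonzero polynomials in $p$ variables, of degree at most $d\ge1$, with nonnegative coefficients. Let $f=F/G$ on $(0,\infty)^p$, and let $0<\zeta<1$. In $(2/\zeta)^{\mathrm{poly}(pd)}$ operations one can list points of $(0,\infty)^p$ such that, if $\inf f>0$, one of them has value at most $(1+\zeta)\inf f$.

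*Proof.* Use logarithmic coordinates $u\in\mathbb R^p$. Each monomial of $F$ or $G$, with its coefficient, has the form $e^{\ell_s(u)}$ with $\ell_s$ affine. There are $T\le2(d+1)^p$ of them. Append the functions $0,u_1,\dots,u_p$ to the list $(\ell_s)$. Put $\nu=\zeta/6$ and $\Lambda=\log(T/\nu)$.

Assume that $\inf f>0$, and fix any $u$. Define a polyhedron $\mathcal U\ni u$ by the following constraints on the differences $\ell_s-\ell_{s'}$:

- if the value at $u$ lies in $[-\Lambda,\Lambda]$, the difference must keep that value;
- if the value at $u$ exceeds $\Lambda$, the difference must stay at least $\Lambda$.

Because of the appended functions, $\mathcal U$ contains no line.

Let $\ell_F$ and $\ell_G$ correspond to the largest monomials of $F$ and $G$ at $u$. On $\mathcal U$, the function $Fe^{-\ell_F}$ equals a constant $c_F\ge1$ plus a remainder in $[0,Te^{-\Lambda}]=[0,\nu]$. The same holds for $G$. So on $\mathcal U$, the function $\log f$ is within $\nu$ of the affine function $\ell_F-\ell_G+\log(c_F/c_G)$.

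Since $\inf f>0$, this affine function is bounded below on $\mathcal U$. It therefore attains its minimum at a vertex $u^\circ$, and $f(u^\circ)\le e^{2\nu}f(u)$. At the vertex, $p$ differences with linearly independent gradients take values in $[-\Lambda,\Lambda]$.

The algorithm lists every choice of $p$ differences with independent gradients. For each choice, it takes a grid of mesh $\nu/(2\,p!\,d^p)$ in $[-\Lambda,\Lambda]^p$ and outputs its preimage under the corresponding affine map. The matrix of that map has integer entries in $[-d,d]$. By Cramer's rule, its inverse has $\ell_\infty$ operator norm at most $p!\,d^{p-1}$. Also, $\log f$ is $2d$-Lipschitz for the $\ell_\infty$ norm.

Some listed point thus has value at most $e^\nu f(u^\circ)\le e^{3\nu}f(u)\le(1+\zeta)f(u)$. The list does not depend on $u$, and it consists of at most $(T+p+1)^{2p}$ grids. The claim follows. ∎

We now prove the proposition.

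**Step 1: a short list of assignments.** Write $A=XSX^T$, where $X$ has $\kappa$ columns. We have
$$\Phi_\xi(A,B)=\sum_{k,l:\ g_kg_l>0}\frac{(Q_{:k}^TAQ_{:l})(R_{:k}^TBR_{:l})}{g_kg_l}.$$
So among matrices $Q\ge0$ with $Q\mathbf 1=a$, feasibility and loss depend on $Q$ only through $\psi(Q)=(\mathbf 1^TQ,X^TQ)\in\mathbb R^D$, where $D=(\kappa+1)r$. The set of these images is the Minkowski sum of the polytopes
$$Z_i=\mathrm{conv}\{\psi(a_ie_ie_k^T):k\le r\},\qquad i\le n .$$

Consider the hyperplanes orthogonal to the nonzero differences of two generators of the same $Z_i$. There are at most $Kr^2$ of them. Within an open cell of their arrangement, all linear functionals have the same unique maximizer on each $Z_i$. Every partial sum $Z_1+\dots+Z_i$ therefore has at most $(Kr^2+1)^D$ vertices.

We compute these vertices by induction on $i$. Add each generator of $Z_i$ to each previous vertex and remove duplicates. Then discard every candidate that is a convex combination of at most $D+1$ affinely independent other candidates. This takes $(2Kr)^{O(D^2)}$ operations in total. With each vertex, store one assignment matrix that produces it. Call the final family of matrices $\mathcal V_A$, and construct $\mathcal V_B$ in the same way.

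By Carathéodory's theorem, some optimal point has
$$Q=\sum_{s=0}^D\lambda_sQ^s,\qquad R=\sum_{s=0}^D\mu_sR^s,$$
with $Q^s\in\mathcal V_A$, $R^s\in\mathcal V_B$ and probability vectors $\lambda,\mu$.

**Step 2: a short list of feasible points.** For each choice of $(Q^s)$ and $(R^s)$, consider the pairs of probability vectors $(\lambda,\mu)$ for which $Q^T\mathbf 1=R^T\mathbf 1\ge\alpha$. They form a polytope in $\mathbb R^{2D+2}$ with $O(D)$ constraints. Its $2^{O(D)}$ vertices can be listed by solving linear systems, and each gives a point of $\mathcal C(a,b,r,\alpha)$.

Collect all these points in a set $\mathcal S$, of size at most $(2K)^{\mathrm{poly}(\kappa r)}$. By Carathéodory's theorem again, some optimal point is a convex combination, with positive coefficients, of $p\le2D+3$ points of $\mathcal S$.

**Step 3: the coefficients.** Enumerate all tuples $\xi^1,\dots,\xi^p\in\mathcal S$ with $p\le2D+3$, and now write $\xi^t=(Q^t,R^t,g^t)$. For $y\in(0,\infty)^p$, the point $\xi(y)=\sum_ty_t\xi^t/\sum_ty_t$ is feasible. Omitting the components that are empty in every $\xi^t$, its coupling is
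$$P_{ij}(y)=\frac1{\sum_ty_t}\sum_k\frac{(\sum_ty_tQ^t_{ik})(\sum_ty_tR^t_{jk})}{\sum_ty_tg_k^t}.$$
By (1), $\mathcal Q_{A,B}(\xi(y))=F(y)/G(y)$ with $G=(\sum_ty_t)^2\prod_k(\sum_ty_tg^t_k)^2$. Both polynomials have nonnegative coefficients and degree at most $2r+2$. They can be expanded in $K^42^{\mathrm{poly}(\kappa r)}$ operations.

If $F$ is the zero polynomial, return $\xi(\mathbf 1)$, which has loss zero. Otherwise evaluate the loss at the points listed by Lemma 4. At the end, return the best point found.

Consider the tuple that represents an optimal point. If $\mathrm{OPT}=0$, its polynomial $F$ vanishes at a positive vector, so it is identically zero. If $\mathrm{OPT}>0$, then $\inf F/G=\mathrm{OPT}>0$ and Lemma 4 applies. The total cost is $(2K/\zeta)^{\mathrm{poly}(\kappa r)}$. ∎

### A.6 Proof of Theorem 1

We have $\kappa=\mathrm{poly}(r/\varepsilon)$, so the number of cells is $2^{\mathrm{poly}(r/\varepsilon)}$. The running time follows from Propositions 2, 4 and 5, since $V$ involves only factorized matrices. With probability at least $0.96$, Propositions 2 and 4 succeed on both spaces. Assume that they do.

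Let $\xi^*$ be optimal, and put
$$\omega=\sqrt{\mathrm{OPT}},\qquad y=\sqrt{\mathcal Q_{A,B}(\hat\xi)},\qquad\beta=\sqrt{\kappa+r}.$$
By Proposition 1(a), $\sigma_A,\sigma_B\le\omega$.

**The coupling.** Summing the rows of $Q$ and $R$ within cells maps feasible points to feasible points of the merged problem. Step 4 maps in the other direction. Both maps preserve $g$. They also preserve the loss for the block-constant costs $\hat A,\hat B$. Hence $\hat\xi$ is feasible, $y\ge\omega$, and
$$\mathcal Q_{\hat A,\hat B}(\hat\xi)\le(1+\zeta)\,\mathcal Q_{\hat A,\hat B}(\xi^*).$$
By Minkowski's inequality in (2),
$$\sqrt{\mathcal Q_{\hat A,\hat B}(\xi^*)}\le\omega+\|A-\hat A\|+\|B-\hat B\|\le67\beta\omega .$$
The choice of $\zeta$ therefore gives $\mathcal Q_{\hat A,\hat B}(\hat\xi)-\mathcal Q_{\hat A,\hat B}(\xi^*)\le\eta\omega^2$. Proposition 3, with $\delta=2\eta\omega$, now yields
$$y^2-\omega^2\le\eta\omega^2+8r^2\eta\,\omega(y+\omega)+16r^2\eta^2\omega^2\le33r^2\eta\,y^2 .$$
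For $c_0\ge132$, this gives $y^2\le\omega^2/(1-\varepsilon/4)\le(1+\varepsilon/2)\omega^2$.

**The value.** Put $E=A-H_A$ and $F=B-H_B$. Under the law defined by $\hat\xi$, let
$$B^\sharp_{ii'}=\mathbb E[B_{jj'}\mid i,i'],\qquad A^\sharp_{jj'}=\mathbb E[A_{ii'}\mid j,j'].$$
The matrix $B^\sharp=\mathrm{diag}(a)^{-1}PBP^T\mathrm{diag}(a)^{-1}$ has rank at most $r$, and $\|A-B^\sharp\|\le y$ by Jensen's inequality. In the inner product associated with $\|\cdot\|$, we have $\Phi_{\hat\xi}(E,B)=\langle E,B^\sharp\rangle$ and
$$\|A\|^2-\|H_A\|^2=\|A-L_A\|^2-\|H_A-L_A\|^2+2\langle E,L_A\rangle .$$
The corresponding statements hold on the second space. Applying (4) with $H_A,H_B$ in place of $\hat A,\hat B$ gives
$$\begin{aligned}y^2-V={}&(\|A-L_A\|^2-v_A)+(\|B-L_B\|^2-v_B)\\&+2\langle E,L_A-B^\sharp\rangle+2\langle F,L_B-A^\sharp\rangle+2\Phi_{\hat\xi}(E,F).\end{aligned}$$
The first two terms are each at most $\eta\omega^2$ in absolute value. The last is at most $2r^2\eta^2\omega^2$, by (6). Since $L_A-B^\sharp$ has rank at most $2r$,
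$$|\langle E,L_A-B^\sharp\rangle|\le\sqrt{2r}\,\|E\|_{\rm op}\,(\|A-L_A\|+y)=O(r^2\eta)\,\omega^2 .$$
The remaining term is bounded in the same way. For $c_0$ large enough we get $|V-y^2|\le\varepsilon\omega^2/2$, and therefore $|V-\omega^2|\le\varepsilon\omega^2$. ∎

### A.7 Proof of Proposition 6

Choose $t\in(0,1)$ with $\rho\,t^{2q}<t^2/n^4$, which is possible because $q>1$.

The first space has uniform weights and consists of two sets $U_1,U_2$ of size $n/2$. Distinct points of the same set are at distance $t$. Points of different sets are at distance 1, except for one hidden pair $(u_1,u_2)\in U_1\times U_2$ at distance $1+t$. Every triangle has sides $(t,t,t)$, $(t,1,1)$ or $(t,1,1+t)$, so this is a metric.

The second space is the four-point version of this construction. Its sets are $\{1,3\}$ and $\{2,4\}$, its special pair is $(1,2)$, and its weights are $(\frac1n,\frac1n,\frac12-\frac1n,\frac12-\frac1n)$.

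Send $u_1$ to 1, $u_2$ to 2, the rest of $U_1$ to 3 and the rest of $U_2$ to 4. This coupling has nonnegative rank at most 4 and distorts each cost by at most $t^q$. So $\mathrm{OPT}\le t^{2q}$.

Given any coupling $P$, let $i_1$ and $i_2$ maximize $P_{i1}$ and $P_{i2}$. Both maxima are at least $1/n^2$. If $\{i_1,i_2\}$ is not the hidden pair, then $A_{i_1i_2}\le1$, whereas $B_{12}\ge1+t$. The loss is then at least $t^2/n^4>\rho\,\mathrm{OPT}$. A successful output therefore identifies the hidden pair.

Choose that pair uniformly among the $n^2/4$ possibilities, and fix the random draws of the algorithm. Until it queries the pair, the answers it receives do not depend on the pair. With at most $s$ queries, it thus identifies the pair with probability at most $4(s+1)/n^2$. Success with probability $2/3$ requires $s\ge n^2/6-1$. ∎

### A.8 Proof of Proposition 7

Maximum Bisection is NP-hard, as one sees by padding an unweighted Max-Cut instance (Garey et al., 1976) with isolated vertices. Take a graph on an even number $n$ of vertices. Let $A_{ii'}$ equal 2 on edges, 1 on other pairs of distinct vertices, and 0 on the diagonal. Let $B$ describe two points at distance 1. Both are metrics, and we give both uniform weights.

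The couplings are $P_{i1}=x_i/n$ and $P_{i2}=(1-x_i)/n$, where $x\in[0,1]^n$ and $\sum_ix_i=n/2$. Each is feasible for every $\alpha\le1/2$, with $Q=P$ and $R=\mathrm{diag}(b)$. By (2), its loss is
$$\|A\|^2+\|B\|^2-\frac4{n^2}\Psi(x),\qquad\Psi(x)=\sum_{i,i'}A_{ii'}x_i(1-x_{i'}).$$
Along $e_i-e_{i'}$ with $i\ne i'$, the function $\Psi$ has second derivative $4A_{ii'}>0$. A maximizer therefore has at most one fractional coordinate. Since $\sum_ix_i$ is an integer, it has none.

At an integral $x$, the value $\Psi(x)$ is $n^2/4$ plus the size of the corresponding cut. So $\mathrm{OPT}$ equals a known constant minus $4/n^2$ times the maximum bisection. Since $\mathrm{OPT}\le4$, a relative error of $1/(4n^2)$ is an absolute error of at most $1/n^2$, which determines the maximum bisection. ∎
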